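# Maximum Principle Based Pruning: Exponential Accuracy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether whole layers or neurons can be deleted from a random network so that what remains matches a given function to accuracy $\varepsilon$, with both the size of the network and the pruning time polynomial in $\log(1/\varepsilon)$. Published structured lottery tickets of this size rest on multidimensional subset sums and come with no efficient algorithm. We give such an algorithm for residual ReLU networks with Gaussian weights. Pruning is treated as a control problem with binary controls, and each layer is kept or deleted by maximizing an augmented Hamiltonian. This attains only inverse polynomial accuracy, but its errors are known, and we prune the middle of the network so that it cancels the errors of the two ends. The guarantee is uniform over inputs and covers every target with a small Boolean circuit. The algorithm must be given the target, and its exponents are large.

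## 1. Introduction

The strong lottery ticket hypothesis asserts that a large random network contains subnetworks that perform well without training (Ramanujan et al., 2020; Malach et al., 2020). If individual weights may be removed, an overhead logarithmic in $1/\varepsilon$ suffices for accuracy $\varepsilon$ (Pensia et al., 2020; Orseau et al., 2020). Structured pruning, which removes whole neurons or layers, is less well understood. With one hidden layer and no biases, neuron pruning needs width $\Omega(1/\varepsilon)$ even for a single ReLU. Ferré et al. (2026) prove this, read it as evidence against neuron pruning in deep networks, and describe the general question as largely open.

There is also a computational obstacle. Deleting one unit changes many effective weights at once, so matching the weights of a target is a multidimensional subset sum problem. Exponentially accurate solutions exist (Becchetti et al., 2022; da Cunha et al., 2023). However, even for the closely related one-dimensional number partitioning problem, finding them is infeasible under lattice assumptions (Vafa and Vaikuntanathan, 2025). This leaves the question of whether structured pruning can reach exponential accuracy in polynomial time.

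We show that it can. Our starting point is the work of Li, Chen, Tai and E (2018), who view a residual network as a control system and update each layer by maximizing a Hamiltonian. Their update needs no derivative in the control, so it applies to a keep-or-delete decision. Their error estimate says that the loss falls whenever the Hamiltonian gain exceeds a quadratic penalty. We prove that a random layer passes this test with constant probability, which lets us execute prescribed instructions with small, known errors. We then design a program whose output is exponentially accurate although none of its instructions is.

Section 2 states the problem and the main theorem. Section 3 analyzes Hamiltonian maximization for layer selection, and Section 4 shows how to cancel its errors. Section 5 combines the two. Earlier work is discussed in Section 6, and Section 7 concludes. Two technical proofs are in the appendices.

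## 2. Pruning as a Control Problem

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants that may change from line to line.

Let $\sigma(t)=\max(t,0)$. A residual network of width $D$ and depth $L$, with $m$ neurons per block, is the system

$$
z_{l+1}=z_l+\beta\,\theta_l f_l(z_l),\qquad f_l(z)=\sum_{i=1}^m v_{l,i}\,\sigma(w_{l,i}\cdot z+b_{l,i}),\qquad 0\le l<L. \tag{1}
$$

The weights $v_{l,i}\sim N(0,I_D/m)$, $w_{l,i}\sim N(0,I_D/D)$ and $b_{l,i}\sim N(0,1)$ are independent and are never changed. The only control is the mask $\theta\in\{0,1\}^L$. An input $x\in[-1,1]^d$ enters as $z_0=(x,0)$, and the output $F_\theta(x)$ consists of the first $d$ coordinates of $z_L$.

### 2.1 Main Result

Let $F:[-1,1]^d\to[-1,1]^d$ be the target, and let an integer $s$ measure the size of the problem. We assume the following.

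- **(A1)** The accuracy $\varepsilon$ is a power of two with $2^{-s}\le\varepsilon\le2^{-9}$. We are given a Boolean circuit with at most $s$ nodes, counting inputs and outputs. It takes a point $\hat x\in2^{-q}\mathbb Z^d\cap[-1,1]^d$ in binary, and returns a vector within $\varepsilon$ of $F(x)$ for every $x$ in the cube with $|x-\hat x|\le2^{-q}$. In particular, $d,q\le s$.
- **(A2)** We have $m\le s$, $\ 0<\beta\le D^{-5}$ and $L\ge D^5\beta^{-1}\log(1/\beta)$.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm, using $\mathrm{poly}(L)$ bit operations, with the following property. Suppose that (A2) holds and $D\ge s^C$. With probability at least $1-e^{-D/2}$ over the weights, for every target satisfying (A1), the algorithm computes from the circuit and the weights a mask $\theta$ such that*
$$
\sup_{x\in[-1,1]^d}|F_\theta(x)-F(x)|\le C\varepsilon .
$$

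A ReLU network with rational weights and values in the cube satisfies (A1) with $s$ polynomial in its description length and in $\log(1/\varepsilon)$. The usual scaling $\beta=L^{-1/2}$ satisfies (A2) once $L\ge D^{11}$. Width, depth and running time can therefore all be polynomial in the size of the target and in $\log(1/\varepsilon)$.

The theorem deletes whole blocks, which must be narrow compared with $D$. For wide blocks it gives neuron pruning: retaining only the first neuron of each block produces (1) with one neuron per block and step $\beta/\sqrt m$.

Finally, (A1) cannot be relaxed by more than a polynomial. If a pruned network with polynomially bounded weights is within $\varepsilon$ of $F$, then evaluating it gives a circuit as in (A1), of accuracy $2\varepsilon$ and size $\mathrm{poly}(D,L,m,\log(1/\varepsilon))$.

## 3. Layer Selection by Hamiltonian Maximization

Throughout this section, $D$ exceeds an absolute constant and
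$$
B=D^{1/100},\qquad R=D^{1/4},\qquad \tau=\beta e^{-2D},\qquad n_0=\lceil D^3\beta^{-1}\log(1/\beta)\rceil .
$$
We assume $m\le B$ and $\beta\le D^{-5}$.

An affine map $Z$ of $\mathbb R^D$ is identified with its $D\times(D+1)$ matrix. We write $\bar z=(z,1)$ and $\bar w_i=(w_i,b_i)$, and let $\bar Z$ be $Z$ with the row $(0,\dots,0,1)$ appended. An ellipsoid is a set $\mathcal E(c,U)=\{c+Uy:\|y\|\le1\}$, where $U$ may have any number of columns.

### 3.1 Error Estimate for One Block

Call a block *admissible* for $\mathcal E(c,U)$ if all its pre-activations have modulus at least $1/D$ there. On that ellipsoid it is then affine:
$$
f(z)=G\bar z,\qquad G=\sum_i\xi_iv_i\bar w_i^\top,\qquad \xi_i=\mathbf 1\{\bar w_i\cdot\bar c>0\}.
$$
Neuron $i$ violates admissibility only if $|b_i+w_i\cdot c|\le\|U^\top w_i\|+1/D$. The density of $b_i$ is below $1/2$, so
$$
\mathbb P(\text{not admissible})\le m\left(\|U\|_F/\sqrt D+1/D\right). \tag{2}
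$$

Suppose that the blocks kept so far act as $Z\circ\Gamma$, where $\Gamma$ is the affine map we want. Take the loss $\Phi(Z)=\frac12\|Z-\mathrm{id}\|_F^2$. While the later blocks are switched off, the co-state is $P=-\nabla\Phi(Z)=\mathrm{id}-Z$. Keeping an admissible block adds $\Delta=\beta G\bar Z$ to $Z$. We define the augmented Hamiltonian
$$
\tilde H(\theta)=\theta\langle P,\Delta\rangle-\tfrac12\|\theta\Delta\|_F^2,\qquad\theta\in\{0,1\}.
$$
In this setting the error estimate of Li et al. (2018) has an exact counterpart:
$$
\Phi(Z+\theta\Delta)=\Phi(Z)-\tilde H(\theta). \tag{3}
$$

**Lemma 2.** *Suppose that $1/(4D)\le\|P\|_F\le1/D$ and $\|U\|_F\le4R$. With probability at least $1/200$, a fresh block is admissible for $\mathcal E(c,U)$ and satisfies $\tilde H(1)\ge\beta\|P\|_F/(2D)$. Keeping such a block reduces $\|P\|_F$ by at least $\beta/(2D)$.*

*Proof.* The singular values of $\bar Z$ lie in $[1/2,2]$. Given the $\bar w_i$, the variable
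$$
\langle P,\Delta\rangle=\beta\sum_i\xi_i\,v_i\cdot P\bar Z^\top\bar w_i
$$
is a centered Gaussian. Its variance is at least $\beta^2\xi_1X/m$, where $X=\|P\bar Z^\top\bar w_1\|^2$.

We have $\mathbb EX\ge\|P\|_F^2/(4D)$ and $\mathbb EX^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/2)\ge1/12$. Changing the sign of $\bar w_1$ preserves $X$ and flips $\xi_1$. Hence, with probability at least $1/24$, the variance is at least $\beta^2\|P\|_F^2/(8mD)\ge\beta^2\|P\|_F^2/D^2$. It follows that
$$
\mathbb P\left(\langle P,\Delta\rangle\ge\beta\|P\|_F/D\right)\ge1/160 .
$$

Since $\mathbb E\|G\|_F^2\le2D$, we have $\|G\|_F\le D$ with probability at least $1-2/D$. On that event the penalty is at most $2\beta^2D^2\le\beta\|P\|_F/(2D)$. The probability in (2) tends to zero with $D$, which proves the first claim. By (3), keeping the block lowers $\|P\|_F^2$ by at least $\beta\|P\|_F/D$, which proves the second. ∎

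### 3.2 Steering to an Affine Map

We follow a path of affine maps $\mathrm{id}=\Gamma_0,\Gamma_1,\dots,\Gamma_K$ as follows.

> **Algorithm 1: Hamiltonian steering on an ellipsoid $\Omega$**
>
> 1. Set $Z=\mathrm{id}$. For $j=1,\dots,K$, carry out steps 2 and 3.
> 2. Replace $Z$ by $Z\circ\Gamma_{j-1}\circ\Gamma_j^{-1}$.
> 3. While $\|\mathrm{id}-Z\|_F>1/(2D)$, take the next block. If it is admissible for $Z\Gamma_j(\Omega)$, choose $\theta\in\{0,1\}$ to maximize $\tilde H$. Otherwise set $\theta=0$. Replace $Z$ by $Z+\theta\Delta$.
> 4. Delete all unused blocks. Report failure if the blocks ran out.

**Lemma 3.** *Let $M$ be an affine map whose linear part $A$ is singular, with $\|A\|\le1/\tau$. Suppose that $\|c\|$, $\|M(c)\|$, $\|U\|_F$ and $\|AU\|_F$ are at most $R$. For a suitable path, Algorithm 1 succeeds on $n_0$ fresh blocks with probability at least $0.9$. The kept blocks then act on $\mathcal E(c,U)$ as*
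$$
z\mapsto Z\big(M(z)+e(z)\big),\qquad\|Z-\mathrm{id}\|_F\le1/D,\qquad\|e(z)\|\le\tau R,
$$
*where $Z$ is the affine map computed by the algorithm.*

*Proof.* Since $A$ is singular, it has a singular value decomposition $O_1\Sigma O_2$ with $O_1,O_2\in SO(D)$. Obtain $\Sigma_\tau$ by raising every diagonal entry below $\tau$ to $\tau$.

Consider the path $\Gamma(t):z\mapsto c_t+A_t(z-c)$. The matrix $A_t$ first rotates from $I$ to $O_2$, then runs through $\Sigma_\tau^uO_2$ for $0\le u\le1$, and then rotates to $O_1\Sigma_\tau O_2$. After that, $c_t$ moves along the segment from $c$ to $M(c)$. With $\|\dot A_tA_t^{-1}\|\le1$ and $\|\dot c_t\|\le1$, this takes time at most
$$
2\pi+\log(1/\tau)+2R\le D\log(1/\beta).
$$
The endpoint is within $\tau R$ of $M$ on the ellipsoid. Each diagonal entry of $\Sigma_\tau^u$ is at most the larger of $1$ and the corresponding entry of $\Sigma$. Hence $\|A_tU\|_F^2\le\|U\|_F^2+\|AU\|_F^2\le2R^2$ along the whole path.

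For $h\le1$ we have
$$
\|\Gamma(t)\circ\Gamma(t+h)^{-1}-\mathrm{id}\|_F\le2h\sqrt D+h(1+2R)\le3h\sqrt D .
$$
Sample the path at spacing at most $D^{-3/2}/24$, with $K\le25D^{5/2}\log(1/\beta)$. Step 2 then changes $Z$ by at most $1/(4D)$.

By (3), step 3 never increases $\|P\|_F$. Thus Lemma 2 applies to every block examined, and each execution of step 3 needs at most $1/\beta$ blocks of the kind described there. The expected number of blocks examined is at most $200K/\beta\le n_0/10$. Markov's inequality completes the proof. ∎

### 3.3 Executing an Instruction

An *instruction* is a map
$$
\mathsf I:\mathbb R^N\to\mathbb R^{N'},\qquad\mathsf I(y)=Ay+c+u\,\sigma(a(y)),
$$
where $a$ is a scalar affine function. We call the coordinates of $y$ *registers*. A *program* is a composition of instructions. It has *size* at most $Q$ if its length, its numbers of registers and the moduli of its coefficients are all at most $Q$. An *$\eta$-perturbation* changes each coefficient, including each zero coefficient, by at most $\eta$.

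**Proposition 4.** *Let $\mathsf I$ be an instruction of size at most $B$. From $2n_0+1$ fresh blocks one can compute, with probability at least $1/2$, a mask and a $D^{-1/2}$-perturbation $\mathsf I'$ of $\mathsf I$ with the following property. The kept blocks map every state $(y,g)\in\mathbb R^N\times\mathbb R^{D-N}$ with $|y|\le B$ and $\|g\|\le D^{-1/2}$ to a state $(y',g')\in\mathbb R^{N'}\times\mathbb R^{D-N'}$ with*
$$
|y'-\mathsf I'(y)|\le e^{-D},\qquad\|g'\|\le D^{-1/2}.
$$
*Otherwise the procedure reports failure.*

The proof is in Appendix A. We do not obtain the instruction that we asked for, but we know the one we obtain to exponential accuracy. Moreover, the number of coefficients of $\mathsf I'$ does not depend on $D$ or $L$. This will allow one part of the network to simulate another.

## 4. Calibration of Perturbed Programs

This section is deterministic. We construct three programs. An *encoder* spreads the digits of the input over many registers, so that coarse readings determine it precisely. A *decoder* does the reverse. A *middle program* works with bits and compensates for the known perturbations of the other two.

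Lipschitz constants are now taken in the maximum norm. We write $\|g\|_*$ for the larger of $\sup|g|$ and $\mathrm{Lip}(g)$.

### 4.1 Smooth Rounds

Fix a finite family of explicit $C^\infty$ functions supported in $(-8,8)^4$, called *gates*. A *round* is a map $\Pi:[-2,2]^N\to\mathbb R^{N'}$ in which each coordinate is a gate applied to four affine functions, each of modulus at most $6$ on the cube. A *$\delta$-version* of $\Pi$ is a map $\Pi'$ with $\|\Pi'-\Pi\|_*\le\delta$.

**Lemma 5.** *Let $K\ge2$, $N,N'\le K$ and $\delta\ge1/K$. For every round one can construct, in time $\mathrm{poly}(K)$, a program of size at most $K^C$ all of whose $K^{-C}$-perturbations are $\delta$-versions of the round. On inputs from the cube, their registers stay below $K^C$ in modulus.*

The proof is in Appendix B.

A *dial* is a pair of registers, viewed as a complex number of modulus in $[1/2,3/2]$. Its angle $\phi\in\mathbb R/\mathbb Z$ is measured in turns. Let $\langle\phi\rangle\in[-1/2,1/2)$ be the representative of $\phi$, and put $\mathbf e(\phi)=e^{2\pi i\phi}$. We use the gates below, splitting complex outputs into real and imaginary parts.

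| Gate | Input | Output |
|---|---|---|
| load | $t\in[-2,2]$ | $\mathbf e(t/8)$ |
| copy | a dial with angle $\phi$ | $\mathbf e(\phi)$ |
| double | a dial with angle $\phi$ | $\mathbf e(2\phi)$ |
| halve | two dials with $\langle\phi'-2\phi\rangle\in[-1/4,1/4]$ | $\mathbf e(\phi+\langle\phi'-2\phi\rangle/2)$ |
| read | a dial with $\langle\phi\rangle\in[-1/4,1/4]$ | $8\langle\phi\rangle$ |
| linear | $t\in[-6,6]$ | $t$ |
| saturate | $t\in[-6,6]$ | $\mathrm{sat}(t)$ |

Here $\mathrm{sat}$ is smooth and odd, with $\min(2t,1)\le\mathrm{sat}(t)\le1$ on $[0,6]$. Each formula is smooth near the compact set on which it is specified, so a cutoff extends it to a gate.

We record two facts about $\delta$-versions, for small $\delta$. First, suppose that the ideal output dial is $p(y)$, of modulus one, and the actual one is $p(y)+r(y)$. Their angles differ by the angle $\omega(y)$ of $1+r(y)\overline{p(y)}$. This formula defines $\omega$ on the whole cube, and
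$$
\|\omega\|_*\le C\delta. \tag{4}
$$

Second, for two lists of dials, let $\mathrm{dist}(y,y')$ be the larger of $|y-y'|/10$ and the largest distance between corresponding angles. Suppose that the ideal round multiplies this largest angular distance by at most $\lambda\in\{1/2,2\}$. Then
$$
\mathrm{dist}(\Pi'y,\Pi'y')\le(\lambda+C\delta)\,\mathrm{dist}(y,y'). \tag{5}
$$
For the angles this follows from (4). The registers differ by at most $(2\pi\lambda+10\delta)\,\mathrm{dist}(y,y')$, and $2\pi<10$.

### 4.2 Encoder and Decoder

Write $\varepsilon=2^{-n-8}$. Take $\delta=c_0/s$, where $c_0>0$ is a sufficiently small absolute constant.

The encoder first loads the $d$ coordinates of $x$ into dials. Each of the next $q$ rounds copies all the dials and appends the doubles of the $d$ newest ones. Let $\mathsf{Enc}$ be the program given by Lemma 5 for these rounds, and let $\mathsf{Enc}'$ be any perturbation allowed there.

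**Lemma 6.** *Let $x\in[-1,1]^d$. Given the coefficients of $\mathsf{Enc}'$ and a vector within $1/100$ of $\mathsf{Enc}'(x)$, one can compute in time $\mathrm{poly}(s)$ a point $\hat x\in2^{-q}\mathbb Z^d\cap[-1,1]^d$ with $|\hat x-x|\le2^{-q}$.*

*Proof.* Let $y_k(x)$ be the state after $k$ doubling rounds. By (5), $\mathrm{Lip}(y_k)\le C2^k$. The angles of the newest dials have the real lifts
$$
\Lambda_0(x)=x/8+\omega_0(x),\qquad\Lambda_k(x)=2\Lambda_{k-1}(x)+\omega_k(y_{k-1}(x)).
$$
Therefore (4) gives
$$
\mathrm{Lip}\left(2^{-k}\Lambda_k-x/8\right)\le C(k+1)\delta\le1/100. \tag{6}
$$
Later copying changes each angle by at most $Cq\delta$ in total. The given vector thus yields estimates $\hat\phi_k$ within $1/100$ of $\Lambda_k(x)$ modulo one.

Start from $x_0=0$, and suppose that $|x-x_k|\le2^{-k}$. By running $\mathsf{Enc}'$ on $x_k$, compute $\psi_k$ within $1/100$ of $\Lambda_k(x_k)$ modulo one. By (6),
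$$
\left|\langle\hat\phi_k-\psi_k\rangle-2^k(x-x_k)/8\right|\le3/100.
$$
There is no wrap-around, because $1/8+3/100<1/2$. Round $x_k+8\cdot2^{-k}\langle\hat\phi_k-\psi_k\rangle$ to the grid $2^{-k-1}\mathbb Z^d$ and clip it to the cube. The resulting point $x_{k+1}$ has error at most $(0.24+0.25)2^{-k}\le2^{-k-1}$. Return $x_q$.

A program of size $\mathrm{poly}(s)$ amplifies rounding errors by at most $2^{\mathrm{poly}(s)}$. Hence $\mathrm{poly}(s)$ bits suffice for both the arithmetic and the coefficients. ∎

The decoder treats each of the $d$ coordinates separately, starting from dials with angles $\phi_0,\dots,\phi_n$. Each of its first $n$ rounds replaces the current list of dials by the list obtained by applying *halve* to consecutive pairs. The final round reads the one remaining dial. Let $\mathsf{Dec}'$ be any allowed perturbation of the resulting program $\mathsf{Dec}$. For $t\in[-3/2,3/2]^d$, define
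$$
\gamma(t)=\big(\mathbf e(2^jt/8)\big)_{j=0}^n,\qquad\Psi(t)=\mathsf{Dec}'(\gamma(t)).
$$

**Lemma 7.** *If $|y-\gamma(t)|\le1/10$, then $|\mathsf{Dec}'(y)-\Psi(t)|\le C2^{-n}$. Moreover, $\|\Psi-\mathrm{id}\|_*\le1/4$.*

*Proof.* Call $\kappa_j=\langle\phi_{j+1}-2\phi_j\rangle$ the defects of a state. A halving round produces
$$
\phi_j^+=\phi_j+\kappa_j/2+\omega_j,\qquad\kappa_j^+=\kappa_{j+1}/2+\omega_{j+1}-2\omega_j .
$$
The condition $\max_j|\kappa_j|\le1/8$ is therefore preserved.

Take two states satisfying this condition, whose angles differ by numbers $h_j\in[-1/8,1/8]$. Their defects differ by $h_{j+1}-2h_j$ modulo one. Since $1/4+3/8<1$, this is an equality of real numbers. The ideal output angles thus differ by $h_{j+1}/2$, and (5) holds with $\lambda=1/2$.

If $|y-\gamma(t)|\le1/10$, then the angles of $y$ are within $1/40$ of those of $\gamma(t)$, and its defects are at most $3/40$. Applying (5) $n$ times and then the Lipschitz read round proves the first claim.

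Let $y_i(t)$ be the state after $i$ rounds on input $\gamma(t)$. The same contraction, applied to nearby values of $t$, gives $\mathrm{Lip}(y_i)\le C2^{n-i}$. By induction, dial $j$ of $y_i(t)$ has angle $2^jt/8+r_{i,j}(t)$, where
$$
r_{0,j}=0,\qquad r_{i,j}=\tfrac12r_{i-1,j+1}+\omega_{i,j}\circ y_{i-1},\qquad|r_{i,j}|\le C\delta .
$$
Hence $r_{n,0}=\sum_{i=1}^n2^{i-n}\,\omega_{i,n-i}\circ y_{i-1}$, and $\|r_{n,0}\|_*\le Cn\delta$. The read round returns $t+8r_{n,0}(t)$, up to an error whose norm $\|\cdot\|_*$ is at most $C\delta$. This proves the second claim. ∎

### 4.3 The Middle Program

**Proposition 8.** *Under (A1), there is an absolute constant $C_0$ for which the following holds. The programs $\mathsf{Enc}$ and $\mathsf{Dec}$ have size at most $s^{C_0}$. Given any $s^{-C_0}$-perturbations $\mathsf{Enc}'$ and $\mathsf{Dec}'$, one can construct in time $\mathrm{poly}(s)$ a program $\mathsf{Mid}$ of size at most $s^{C_0}$, every $s^{-C_0}$-perturbation $\mathsf{Mid}'$ of which satisfies*
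$$
\sup_{x\in[-1,1]^d}\left|\mathsf{Dec}'\circ\mathsf{Mid}'\circ\mathsf{Enc}'(x)-F(x)\right|\le C_0\varepsilon .
$$
*All registers stay below $s^{C_0}$ in modulus.*

*Proof.* Let $v\in[-1,1]^d$. By Lemma 7, the map $t\mapsto v+t-\Psi(t)$ is a $1/4$-contraction from $[-3/2,3/2]^d$ into $[-5/4,5/4]^d$. Its fixed point $t(v)$ satisfies $\Psi(t(v))=v$ and is $2$-Lipschitz in $v$. Put $t^*=t(F(x))$. By Lemma 7 again, it suffices for the middle program to output a vector within $1/10$ of $\gamma(t^*)$.

Consider the following computation, whose input is a vector within $1/100$ of $y=\mathsf{Enc}'(x)$.

1. Recover $\hat x$ by Lemma 6.
2. Run the circuit of (A1) and clip the result to the cube, obtaining $v$ with $|v-F(x)|\le\varepsilon$.
3. Iterate the contraction $O(n)$ times to find $t$ with $|t-t(v)|\le\varepsilon$. Each iteration evaluates the known program $\mathsf{Dec}'$.
4. Output each coordinate of $\gamma(t)$, to within $0.01$, in the form $\sum_{i=1}^7\pm2^{-i}$.

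We have $|t-t^*|\le3\varepsilon$ and $\mathrm{Lip}(\gamma)\le2^n$, so the output is within $0.022$ of $\gamma(t^*)$. The computation takes time $\mathrm{poly}(s)$. We can therefore construct a layered NAND circuit of size $\mathrm{poly}(s)$ for it, with the leading bits of the coefficients of $\mathsf{Enc}'$ and $\mathsf{Dec}'$ built in.

It remains to supply the input bits, which a continuous network cannot do correctly for every $y$. Let $N$ be the number of coordinates of $y$, and use $J=50N$ copies of the circuit. Copy $j\in\{0,\dots,J-1\}$ receives the signs of $y_i-\rho$ for all $i$ and all thresholds
$$
\rho\in\tfrac1{100}(j/J+\mathbb Z)\cap[-2,2].
$$
These signs determine $y$ to within $1/100$. Call a copy *spoiled* if some $y_i$ is at distance less than $1/(200J)$ from one of its thresholds. All thresholds are distinct multiples of $1/(100J)$, so each coordinate spoils at most one copy. At most a fraction $1/50$ of the copies is spoiled.

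We implement this by rounds, using Lemma 5 with accuracy $\delta'=1/(400J)$. Apply $\mathrm{sat}$ to each $y_i-\rho$ a total of $O(\log J)$ times. A value of modulus $a\ge2\delta'$ keeps its sign, and its modulus becomes at least $\min(3a/2,\,1-\delta')$. In unspoiled copies we thus obtain the correct signs to within $\delta'$.

Represent truth values by $\pm1$. Implement NAND by $\mathrm{sat}(1-a-b)$ and wires by $\mathrm{sat}(a)$. These gates are constant near valid inputs, so errors do not accumulate. In spoiled copies, all values remain bounded by $1+\delta'$.

A last linear round forms the signed binary sums and averages them over the copies. Its distance from $\gamma(t^*)$ is at most
$$
0.022+2/50+2\delta'<1/10.
$$
Every round receives an input in its cube, so Lemma 5 gives the stated bounds on sizes, tolerances and registers. ∎

## 5. The Pruning Algorithm

To *compile* a program, we allot $D$ groups of $2n_0+1$ consecutive blocks to each instruction. We use the first group for which Proposition 4 succeeds and delete the others.

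> **Algorithm 2: Calibrated pruning**
>
> 1. Compile $\mathsf{Enc}$ in the first third of the network and $\mathsf{Dec}$ in the last third.
> 2. Record the perturbations $\mathsf{Enc}'$ and $\mathsf{Dec}'$ that result.
> 3. Construct $\mathsf{Mid}$ from them by Proposition 8, and compile it in the middle third.
> 4. Delete every remaining block.

*Proof of Theorem 1.* Choose $C$ so large that $D\ge s^C$ implies $B\ge s^{C_0}+1$ and all the largeness conditions of Section 3. Each program has at most $B$ instructions. By (A2), it needs at most $BD(2n_0+1)\le\lfloor L/3\rfloor$ blocks.

The program $\mathsf{Mid}$ depends only on the circuit and the outer thirds, so the middle blocks are fresh when it is compiled. For a given circuit, the failure probability is thus at most $3B\,2^{-D}$. There are $2^{O(s\log s)}$ choices of the circuit, $d$, $q$ and $\varepsilon$. By a union bound, all compilations succeed with probability at least $1-e^{-D/2}$.

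On this event all perturbations have size at most $D^{-1/2}\le s^{-C_0}$, so Proposition 8 applies. Each perturbed instruction is $3B^3$-Lipschitz. By Proposition 4 and induction over the instructions, the registers of the network differ from those of $\mathsf{Dec}'\circ\mathsf{Mid}'\circ\mathsf{Enc}'$ by at most
$$
3B\,(3B^3)^{3B}e^{-D}\le e^{-D/2}\le\varepsilon .
$$
In particular they stay below $B$ in modulus, as the induction requires. The total error is at most $(C_0+1)\varepsilon$.

The algorithm performs $\mathrm{poly}(L)$ matrix operations. Their bit complexity is treated next. ∎

### 5.1 A Remark on Finite Precision

The algorithm needs only $\mathrm{poly}(L)$ bits of each weight. It may discard any block containing a weight of modulus above $D$, which changes the probabilities in Lemma 2 and Appendix A by $o(1)$. All matrices that it forms, including inverses, then have norm at most $2^{\mathrm{poly}(L)}$. They can be computed to any prescribed error $2^{-\mathrm{poly}(L)}$ in polynomial time.

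The factorizations in Lemma 3 are needed only up to such a residual. Indeed, the proof uses just three properties of the sampled path: the bound on its increments, the bound $\|A_tU\|_F\le2R$, and an endpoint error $O(\tau R)$. All three survive rounding.

No comparison has to be exact either. We keep a block only when it is certified to be affine on the ellipsoid and to satisfy $\tilde H(1)>0$. The blocks counted in Lemma 2 pass both tests with inverse polynomial margins. The threshold $1/(2D)$ lies strictly inside the range covered by that lemma, and the tests in Appendix A may be relaxed by constant factors. Hence $\mathrm{poly}(L)$ bit operations suffice.

## 6. Discussion and Related Work

We first compare Theorem 1 with earlier lottery ticket results. Pensia et al. (2020) prune individual weights by solving subset sum problems on $O(\log(1/\varepsilon))$ numbers, for which exhaustive search takes time polynomial in $1/\varepsilon$. Burkholz (2022) extends this approach to residual architectures. The constructions of Orseau et al. (2020) and Sreenivasan et al. (2022) are explicit. They also remove individual weights, and they rely on special distributions, which are respectively spread over many scales and exactly binary.

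The closest published result is that of da Cunha et al. (2023). They combine filter removal with block-sparse masks and obtain an overhead polylogarithmic in $1/\varepsilon$. Their second moment argument proves existence only. Theorem 1 uses Gaussian weights, deletes only whole layers or neurons, and finds the mask in time polynomial in $\log(1/\varepsilon)$.

The known barriers do not apply here. The lower bounds of Ferré et al. (2026), and those derived from random features (Yehudai and Shamir, 2019; Malach et al., 2020), concern one hidden layer. Subset sum hardness is avoided because we never match a target coefficient to high accuracy. All the precise information is carried by the wiring of the middle circuit.

On the control side, the augmented Hamiltonian and the comparison of its gain with a quadratic penalty are due to Li et al. (2018). Their penalty also controls changes in the co-state equation. We do not need that term, since earlier layers are never revisited. Li and Hao (2018) apply the method to training networks with discrete weights. Cuchiero et al. (2020) prove interpolation results for controlled random vector fields, and Lin and Jegelka (2018) prove universality of one-neuron residual blocks with freely chosen weights.

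Several devices in Section 4 are borrowed. Exponential accuracy from imprecise components appears in analog-to-digital conversion (Daubechies et al., 2006), where digital calibration is a standard technique (Karanicolas et al., 1993). Recovering a number from coarse readings of its doubled angles is the classical step of Kitaev's (1995) phase estimation. Signal restoration goes back to von Neumann (1956), and averaging over shifted comparators follows Daskalakis et al. (2009). Our contribution is to obtain programs with known perturbations by pruning, and to combine these devices into a continuous map that is accurate on every input although every coefficient is perturbed.

## 7. Conclusion and Outlook

Structured pruning of a random residual network can reach exponential accuracy in polynomial time. Hamiltonian maximization supplies coarse control of the layers, and knowledge of the resulting errors supplies the remaining digits.

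The result is theoretical, and we report no experiments. Its exponents are far from practical, and it does not learn the target from samples. It would be useful to determine the smallest overhead that an efficient algorithm can achieve. Our proof also depends on skip connections and nonzero biases. Proposition 8 depends on neither, so an analogue of Proposition 4 for another random architecture would extend the theorem to it.

## Appendix A. Proof of Proposition 4

Write $\mathsf I(y)=Ay+c+u\sigma(a(y))$. Split the blocks into a first run of $n_0$ blocks, one *pivot* block, and a second run of $n_0$ blocks.

Let $(v,w,b)$ be the first neuron of the pivot, and let $w_\perp$ be $w$ with its first $N$ coordinates set to zero. Define
$$
\iota(y)=(y,0)+\frac{a(y)-w\cdot(y,0)-b}{\|w_\perp\|^2}\,w_\perp,\qquad M_1(y,g)=\iota(y).
$$
Then $w\cdot\iota(y)+b=a(y)$. The allowed inputs lie in $\mathcal E(0,U_1)$, where
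$$
U_1=\sqrt2\,\mathrm{diag}\big(B\sqrt N\,I_N,\ D^{-1/2}I_{D-N}\big),\qquad\|U_1\|_F\le2B^2 .
$$

Let $\mathcal V$ be the span of $w$ and the first $N$ coordinate vectors. We report failure unless the pivot satisfies these conditions:

1. $\|w\|\le2$, $\|w_\perp\|\ge1/2$, $|b|\le B$, $\|v\|\le2\sqrt D$, and $v$ is at distance at least $1$ from $\mathcal V$.
2. $\sum_i\|v_i\|\,\|\bar w_i\|\le D$.
3. The pre-activations of neurons $2,\dots,m$ have modulus at least $1/D$ on the $D^{-1/2}$-neighborhood of $M_1(\mathcal E(0,U_1))$.

The first condition holds with probability $1-o(1)$ by Gaussian concentration. It implies that the matrix of $\iota$ has Frobenius norm at most $CB^2$. The sum in the second condition has mean at most $\sqrt{2mD}$, so Markov's inequality applies. The remaining neurons are independent of $M_1$. By the argument for (2), the third condition therefore fails with probability at most $m(R/\sqrt D+D^{-1/2}+1/D)=o(1)$. All three hold with probability at least $0.9$.

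**First run and pivot.** Apply Lemma 3 to $M_1$. Its linear part is singular, and the four quantities in that lemma are at most $CB^4\le R$. On success, the state entering the pivot is $Z_1(\iota(y)+e)$ with $\|e\|\le\tau R$. This is within $CB^4/D\le D^{-1/2}$ of $\iota(y)$.

By the second and third conditions, the pivot acts on these states as
$$
z\mapsto Y(z)+\beta v\,\sigma(w\cdot z+b),
$$
where $Y$ is a known affine map with $\|Y-\mathrm{id}\|_F\le\beta D\le1/D$. Put
$$
a'(y)=w\cdot Z_1(\iota(y))+b,\qquad E(y,h)=Y(Z_1(\iota(y)))+\beta hv .
$$
The coefficients of $a'$ are within $CB^2/D$ of those of $a$. The state after the pivot is $E(y,\sigma(a'(y)))+e'$, with $\|e'\|\le C\tau R$.

**A left inverse of $E$.** Let $T$, $\iota_0$ and $E_0$ be the linear parts of $Y\circ Z_1$, $\iota$ and $E$. Since $\|T-I\|\le3/D$, the vector $v'=T^{-1}v$ is at distance at least $1/2$ from $\mathcal V$. Consider
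$$
\zeta=T^{-1}E_0(y,h)=\iota_0y+\beta hv'.
$$
As $\iota_0y\in\mathcal V$, we have $\beta|h|\le2\|\zeta\|$. Consequently
$$
\|y\|\le\|\iota_0y\|\le\|\zeta\|+\beta|h|\,\|v'\|\le C\sqrt D\,\|\zeta\|.
$$
Thus $E$ has an affine left inverse $E^+$ whose linear part has norm at most $C/\beta$.

**Second run.** Let $M_2$ be $E^+$ followed by $(y,h)\mapsto(Ay+c+uh,\,0)$. Its linear part is singular and has norm at most $CB^2/\beta\le1/\tau$. Since $\|(y,\sigma(a'(y)))\|\le CB^3$, the states after the pivot lie in the ellipsoid with center $E(0,0)$ and matrix $C\,[\,B^3E_0,\ \tau RI\,]$. The four quantities in Lemma 3 are at most $CB^5\le R$.

On success, the final state is
$$
Z_2\big((Ay+c+u\sigma(a'(y)),\,0)+e''\big),\qquad\|e''\|\le CB^2\tau R/\beta\le e^{-D}/2 .
$$
Define $\mathsf I'(y)$ to be the first $N'$ coordinates of this expression with $e''$ omitted. Since $\|Z_2-\mathrm{id}\|_F\le1/D$, this is an instruction whose coefficients are within $CB^2/D\le D^{-1/2}$ of those of $\mathsf I$. The remaining coordinates have norm at most $CB^5/D+e^{-D}\le D^{-1/2}$.

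The blocks of each run are independent of the data that define its target map. The success probability is therefore at least $0.9^3>1/2$. ∎

## Appendix B. Proof of Lemma 5

Extend each gate periodically. Its Fourier coefficients decay faster than any power. Truncating the series and computing the coefficients by quadrature, we approximate each coordinate of the round to within $\delta/2$ in $\|\cdot\|_*$ by a sum of at most $W$ terms $\alpha\cos\ell(y)$. Here $W=\mathrm{poly}(K)$ is an integer, $|\alpha|\le W$, and $\ell$ is affine with $|\ell|\le W$ on the cube. In particular, $\mathrm{Lip}(\ell)\le W$.

For $|t|\le W$, Taylor's formula gives
$$
\cos t=\lambda(t)-\int_{-W}^W\cos(\rho)\,\sigma(t-\rho)\,d\rho,
$$
where $\lambda$ is the tangent line at $-W$. Replace the integral by its Riemann sum on knots $\rho_i$ of spacing $h$, where $1/h$ is an integer to be chosen.

The program first appends $N'$ accumulators to $y$, initialized with the affine terms. It then adds the terms $-\alpha h\cos(\rho_i)\,\sigma(\ell(y)-\rho_i)$, one per instruction. Finally it outputs the accumulators. Its size is $Q=\mathrm{poly}(K,1/h)$, and we may assume $Q\ge10$.

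Consider an $\eta$-perturbation, and view all registers as functions of the input $y$. Suppose inductively that they have so far had norm $\|\cdot\|_*$ at most $Q^6$. In each instruction, the changes to $A$, $c$ and $u$ then contribute an error of norm at most $\eta Q^C$. The same bound holds for the change to the argument of the ReLU. Summing over the instructions, we find that:

- the stored copy of $y$ is within $\eta Q^C$ of $y$ in $\|\cdot\|_*$;
- the ReLU arguments are $\ell(y)-\rho_i+e_i(y)$, with $\|e_i\|_*\le\eta Q^C$;
- the accumulators equal the intended partial sums, evaluated at these arguments, up to an error of norm $\eta Q^C$.

For $\eta\le hQ^{-C}$, all these errors are at most $h$. The registers then again have norm at most $Q^6$, which closes the induction.

It remains to compare
$$
\sum_ih\cos(\rho_i)\,\sigma\big(\ell(y)-\rho_i+e_i(y)\big)
$$
with the integral. The values differ by at most $CW^2h$. The sum is continuous and piecewise affine, and almost everywhere its gradient is
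$$
\sum_ih\cos(\rho_i)\,\mathbf 1\{\ell-\rho_i+e_i>0\}\,(\nabla\ell+\nabla e_i).
$$
Since $|e_i|\le h$, the indicator agrees with $\mathbf 1\{\rho_i<\ell\}$ at all but three knots. This gradient is therefore within $CW^2h$, in the $\ell^1$ norm, of the gradient of the integral. The cube is convex, so the same bound holds for the Lipschitz constant of the difference.

Summing over the cosine terms gives an error of at most $CW^4h$ in $\|\cdot\|_*$. Choosing $h$ of order $\delta/W^4$, with a small enough constant, makes this at most $\delta/2$. ∎
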